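\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Conf}{\mathrm{Conf}_n(\R^d)}
\newcommand{\eps}{\varepsilon}

\title{Continuous Set Prediction:\\ How Many Slots Resolve the Responsibility Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set predictor outputs a fixed list of slots, each holding a point and a weight, and has to reproduce an unordered set of $n$ points in $\R^d$. It is known that $n$ slots cannot do this continuously, which is called the responsibility problem. We determine how many slots can. On inputs of dimension $q$, we show that $n+\min\{q,(d-1)(n-1)\}$ slots approximate every continuous target uniformly, even when objects merge, split or fade away. This number is optimal if $n$ is a prime power or $q\le (d-1)(n-1-\log_2 n)$, and it is always within $d\log_2 n$ of optimal. For separated objects we also find the average error below the threshold: with $s$ spare slots and Lipschitz constant $L$ it is of order $L^{-(s+1)}$. Finally, at the cost of logarithmic factors in the number of slots, we give a polynomial-time construction with a polynomial Lipschitz constant.
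\end{abstract}

\section{Introduction}\label{sec:intro}

We study the prediction of unordered sets by models whose output is an ordered list. Fix $n,d\ge2$ and equip $Q=[0,1]^d$ with the sup norm. Let $\Pn$ be the space of probability measures on $Q$ with at most $n$ atoms, and let $W$ be the $1$-Wasserstein distance. A configuration $x=(x_1,\dots,x_n)\in Q^n$, with its order forgotten, is identified with $\mu_x=\frac1n\sum_i\delta_{x_i}$. General weights allow objects to fade in and out. A \emph{target} is a continuous map $F:\X\to\Pn$ on a compact metric space of inputs. A \emph{predictor with $N$ slots} is a continuous map $(w,y):\X\to\Delta_N\times Q^N$, where $\Delta_N$ is the set of probability vectors of length $N$. Its output on the input $z$ is
\[
\widehat\mu(z)=\sum_{j=1}^N w_j(z)\,\delta_{y_j(z)}.
\]
This is the output format of mixture density networks \cite{Bis94} and, up to normalizing the confidences, of detection transformers \cite{CMS+20}.

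One might expect $N=n$ to be enough. However, when two objects make half a turn around each other, the set comes back to itself while the slots that follow the objects are exchanged. This is the \emph{responsibility problem} \cite{ZHP20}. A spare slot offers a way out, since it can travel to an object with weight zero and then take that object over gradually. Practical models do carry spare slots, and we ask how many are needed.

Let $N^*(n,d,q)$ be the least $N$ with the following property: for every $\X$ of covering dimension at most $q\le\infty$, every target $F$ on $\X$ and every $\eps>0$, some predictor with $N$ slots satisfies $\sup_z W(\widehat\mu(z),F(z))\le\eps$.\footnote{No finite $N$ achieves $\eps=0$ once objects may merge: for the planar target $\{\pm\sqrt z\}$, a slot with positive weight at $z=0$ would be a continuous square root near $0$. If $\X$ lies in a Euclidean space, then by universal approximation it makes no difference to require that the predictor be a neural network.} Write $\alpha(n)\le 1+\log_2n$ for the number of ones in the binary expansion of $n$, and put
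\[
h=\begin{cases}(d-1)(n-1)&\text{if $n$ is a prime power,}\\ (d-1)(n-\alpha(n))&\text{otherwise.}\end{cases}
\]

\begin{thm}\label{thm:main}
For all $n,d\ge2$ and $0\le q\le\infty$,
\[
n+\min\{q,h\}\ \le\ N^*(n,d,q)\ \le\ n+\min\{q,(d-1)(n-1)\}.
\]
In particular $N^*(n,d,q)=n+q$ whenever $q\le h$, and $N^*(n,d,\infty)=d(n-1)+1$ whenever $n$ is a prime power.
\end{thm}

For bounding boxes ($d=4$) and unrestricted inputs, this says that $100$ slots are enough for $25$ objects and are not enough for $27$. The only case in which we do not obtain the exact value is when $n$ is not a prime power and $q>h$. There the two bounds differ by at most $(d-1)\log_2n$.

Two further results complete the picture. Theorem~\ref{thm:average} shows that the obstruction also governs the average error: for $s<h$, the best $L$-Lipschitz predictor with $n+s$ slots has expected error $\Theta(L^{-(s+1)})$ on a random set of separated objects. Theorem~\ref{thm:efficient} gives an efficient predictor with accuracy $O(\eps)$, a polynomial Lipschitz constant and $O(nd\log(nd)\log(d/\eps))$ slots.

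\paragraph{Related works.}
The responsibility problem was identified in \cite{ZHP20}, and \cite{HSF23} showed that the resulting discontinuities are uncountable. These results concern $N=n$. Dym, Lawrence and Siegel \cite{DLS24} restore continuity in the related problem of canonicalization by averaging over several orderings. For distinct points they sort along $(n-1)d$ directions, and spending $n$ slots on each direction gives a predictor with $n(n-1)d$ slots. This is the best accuracy-independent bound that we can extract from earlier work. Approximation theorems for conditional mixtures, such as \cite{Nor10}, let the number of components tend to infinity. Topological bounds on the number of output heads appear in \cite{XL20} for rotations. For two distinct points our question amounts to coloring a free involution, where the bound $q+2$ is known \cite{AFV96}; see \cite{Mar21} for other free actions.

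Our lower bounds rest on known facts about configuration spaces \cite{Vas88,Rot08,BZ14,KHA14}, and we use the connectivity of the deleted product from \cite{BSS81}. The patterns of Section~\ref{sec:complex} index the cells of Fox and Neuwirth \cite{FN62}, with coincident points allowed. Cutting sorted coordinates at gaps above a random threshold, and then coloring the resulting ordered partitions without conflicts between neighbors, is a technique of Bubeck, Budzinski and Sellke \cite{BBS21} for multi-player bandits. Their partitions form a tree, whereas ours form a complex of high dimension.

\paragraph{Paper organization.}
Section~\ref{sec:complex} contains the main construction. We prove Theorem~\ref{thm:main} in Section~\ref{sec:worst}. Section~\ref{sec:average} treats separated objects and the average error, and Section~\ref{sec:efficient} gives the efficient predictor.

\paragraph{High level overview of our construction.}
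To represent $r$ distinct objects, a predictor spreads each of them over some slots, with no slot serving two objects. The space of all ways to do so has dimension $N-r$ and is $(N-r-1)$-connected. The dimension yields our lower bounds. The connectivity lets us extend an assignment over any simplex of dimension at most $N-r$.

The space of configurations has dimension $dn$, which is too large for this, and $r$ changes when objects merge. We therefore replace it by a combinatorial model. We cut the points into groups along the first coordinate wherever a gap exceeds a threshold, cut each group along the second coordinate, and so on. As the threshold varies the outcomes form a chain, so a random threshold maps configurations continuously into a complex of chains (Lemma~\ref{lem:lambda}). Chains are longer near configurations in which points merge, but there fewer objects have to be told apart. At $N=d(n-1)+1$ these two effects cancel exactly (Lemmas~\ref{lem:chain} and~\ref{lem:color}).

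\section{A complex of nested partitions}\label{sec:complex}

The symmetric group $\Sn$ acts on configurations by relabeling the points, and on $N\times n$ matrices by permuting the columns. For a finite group $G$, a \emph{free $G$-complex} is a finite simplicial complex with a simplicial action of $G$ that is free on the underlying space. We call a space $(-1)$-connected if it is nonempty. Extending over one orbit of simplices at a time gives the following standard fact.
\begin{equation}\label{eq:ext}
\text{A free $G$-complex of dimension at most $k$ maps equivariantly to any $(k-1)$-connected $G$-space.}
\end{equation}

\subsection{The complex $\K$}

\begin{defn}
A \emph{pattern} $\sigma$ is a sequence of partitions $\pi_0(\sigma)=\{[n]\},\pi_1(\sigma),\dots,\pi_d(\sigma)$ of $[n]$, each refining the previous one, together with a linear order on the blocks of $\pi_a(\sigma)$ inside each block of $\pi_{a-1}(\sigma)$, for every $a\in[d]$. The blocks of $\pi_d(\sigma)$ are the \emph{leaves} of $\sigma$. The \emph{rank} of $\sigma$ is $\rk(\sigma)=\sum_{a=1}^d|\pi_a(\sigma)|$.
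\end{defn}

For example, with $n=4$ and $d=2$, the pattern $\big[\{2\}<\{1,4\}\big]<\big[\{3\}\big]$ has three leaves and rank $2+3$.

\begin{defn}
We write $\sigma\preceq\tau$ if the following two conditions hold for every $a\in[d]$.
\begin{enumerate}
\item The partition $\pi_a(\tau)$ refines $\pi_a(\sigma)$.
\item If $i,i'$ lie in the same block of $\pi_{a-1}(\tau)$ and in different blocks of $\pi_a(\sigma)$, then $\sigma$ and $\tau$ order the level-$a$ blocks of $i$ and $i'$ in the same way.
\end{enumerate}
\end{defn}

This relation is transitive. If $\sigma\preceq\tau$ have equal rank, then they have the same partitions and hence the same orders. So $\preceq$ is a partial order along which the rank strictly increases. Let $\K$ be the simplicial complex whose simplices are the chains $\sigma_0\prec\dots\prec\sigma_k$. We view a point of $\K$ as a probability distribution on patterns that is supported on a chain.

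\begin{lem}\label{lem:chain}
Let $\sigma_0\prec\dots\prec\sigma_k$ be a chain, and suppose that $\sigma_0$ has $r$ leaves.
\begin{enumerate}
\item We have $k\le d(n-1)+1-r$.
\item A permutation that maps the chain to itself fixes each $\sigma_i$, and maps each leaf of $\sigma_0$ to itself.
\end{enumerate}
\end{lem}

\begin{proof}
The first item follows from $\rk(\sigma_0)\ge d-1+r$ and $\rk(\sigma_k)\le dn$. For the second, the permutation preserves ranks, so it fixes each $\sigma_i$. If it maps a block of $\pi_{a-1}(\sigma_0)$ to itself, then it permutes the sub-blocks while preserving their linear order, so it maps each of them to itself. We conclude by induction on $a$.
\end{proof}

\subsection{Mapping configurations into $\K$}

Given $x\in Q^n$ and $\theta>0$, we build a pattern $\sigma(x,\theta)$ level by level. Inside a block of $\pi_{a-1}$, join $i$ and $i'$ if $|x_i(a)-x_{i'}(a)|\le\theta$. The connected components are the blocks of $\pi_a$. They occupy disjoint intervals of the $a$-th axis, and we order them from left to right. Now fix $\eps>0$, draw $\theta$ uniformly from $(0,\eps/n)$, and set
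\[
\lambda_\sigma(x)=\mathbb P\big(\sigma(x,\theta)=\sigma\big).
\]
The next lemma is a nested version of the monotonicity and stability of single-linkage clustering \cite{CM10}.

\begin{lem}\label{lem:lambda}
The map $\lambda=(\lambda_\sigma)_\sigma$ is a continuous equivariant map from $Q^n$ to $\K$. If $\lambda_\sigma(x)>0$ and $i,i'$ lie in the same leaf of $\sigma$, then $\|x_i-x_{i'}\|\le\eps$.
\end{lem}

\begin{proof}
Let $\theta\le\theta'$. We claim that $\sigma(x,\theta')\preceq\sigma(x,\theta)$. By induction on $a$, a level-$a$ block for $\theta$ lies inside a single level-$(a-1)$ block for $\theta'$. It is connected by steps of length at most $\theta\le\theta'$ along the $a$-th axis, so it lies inside a single level-$a$ block for $\theta'$. The orders agree because both are given by the sign of $x_i(a)-x_{i'}(a)$. This proves the claim, so $\lambda(x)$ is supported on a chain.

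Equivariance is clear. For continuity, fix $x$ and let $\theta>0$ differ from the finitely many numbers $|x_i(a)-x_{i'}(a)|$. For $x'$ close to $x$, the same differences exceed $\theta$ in absolute value, and they keep their signs. Hence $\sigma(x',\theta)=\sigma(x,\theta)$, and dominated convergence applies. Finally, a leaf lies inside a level-$a$ block for every $a$, and that block has width at most $(n-1)\theta\le\eps$ along the $a$-th axis.
\end{proof}

\subsection{Coloring the complex}

A \emph{responsibility matrix} is an $N\times n$ matrix $M$ whose columns lie in $\Delta_N$. The entry $M_{ji}$ is the fraction of point $i$ that slot $j$ takes care of. Let $T(\sigma)$ be the set of responsibility matrices in which the support of each row is contained in one leaf of $\sigma$. Note that $\sigma\preceq\tau$ implies $T(\tau)\subseteq T(\sigma)$.

Let $D(N,r)$ be the set of $r$-tuples of vectors in $\Delta_N$ with pairwise disjoint supports. This is the \emph{deleted product} of the simplex, and it is empty if $N<r$. For $N\ge r$ it is a polytopal complex of dimension $N-r$, and it is $(N-r-1)$-connected \cite{BSS81}. After barycentric subdivision, $D(N,n)$ is a free $\Sn$-complex.

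\begin{lem}\label{lem:color}
Let $N=n+\min\{q,(d-1)(n-1)\}$. There is a continuous equivariant map $\Psi$ from the $q$-skeleton of $\K$ to responsibility matrices that sends each simplex $\sigma_0\prec\dots\prec\sigma_k$ into $T(\sigma_0)$.
\end{lem}

\begin{proof}
We proceed by induction on $k$. Take one $k$-simplex $\sigma_0\prec\dots\prec\sigma_k$ from each orbit. Let $H$ be its stabilizer and let $r$ be the number of leaves of $\sigma_0$. By Lemma~\ref{lem:chain}, $H$ fixes the simplex pointwise. The least element of any face is at least $\sigma_0$. So the map already defined on the boundary takes values in $T(\sigma_0)^H$, the set of $H$-fixed matrices in $T(\sigma_0)$.

Move each column along a straight line to the average of the columns in its leaf. Each row stays supported in one leaf, and $H$-fixed matrices stay $H$-fixed because $H$ preserves every leaf. This is a deformation retraction of $T(\sigma_0)^H$ onto the matrices of $T(\sigma_0)$ whose columns are constant on leaves, which form a copy of $D(N,r)$. Hence $T(\sigma_0)^H$ is $(N-r-1)$-connected.

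We also have $k\le N-r$. If $N=n+q$, this holds because $k\le q$ and $r\le n$. Otherwise $N=d(n-1)+1$, and it is the first item of Lemma~\ref{lem:chain}. The map on the boundary therefore extends to the simplex with values in $T(\sigma_0)^H$. We carry it to the rest of the orbit by equivariance, which is consistent because its values are $H$-fixed.
\end{proof}

\section{The worst-case scenario}\label{sec:worst}

To apply the construction to a measure, we first choose $n$ points that carry it. Let $\Sym^n(Q)=Q^n/\Sn$ be the space of multisets of size $n$, with the quotient of the sup metric. Put
\[
\Lambda(\mu,S)=\int\mathrm{dist}(u,S)\,d\mu(u).
\]
We use the following graph approximation theorem \cite{GGK91}. Let $B,B'$ be compact metric absolute neighborhood retracts, and let $Z\subseteq B\times B'$ be a closed set whose fiber over each point of $B$ is nonempty and contractible. Then every neighborhood of $Z$ contains the graph of a continuous map $B\to B'$.

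\begin{lem}\label{lem:support}
For each $\eps>0$ there is a continuous map $S:\Pn\to\Sym^n(Q)$ with $\Lambda(\mu,S(\mu))<\eps$ for all $\mu$.
\end{lem}

\begin{proof}
Moments of degree less than $2n$ separate the elements of $\Pn$. They identify $\Pn$ and $\Sym^n(Q)$ with compact semialgebraic sets, so both spaces are triangulable, and hence absolute neighborhood retracts. The function $\Lambda$ is continuous. If $\mu$ has $r$ atoms, the fiber of $Z=\{\Lambda=0\}$ over $\mu$ consists of these atoms together with $n-r$ arbitrary points. It is homeomorphic to $\Sym^{n-r}(Q)$, which contracts by scaling. We apply the theorem to the neighborhood $\{\Lambda<\eps\}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $N$ be as in Lemma~\ref{lem:color}. Let $E$ be the compact set of pairs $(z,x)\in\X\times Q^n$ such that $x$ is an ordering of $S(F(z))$. Then $\X=E/\Sn$, so it suffices to define the predictor as a continuous invariant function on $E$.

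\emph{Step 1: a responsibility matrix.} For each rank $\ell$, let $U_\ell\subseteq\X$ be the set of inputs for which $\lambda(x)$ charges a pattern of rank $\ell$. These sets form a finite open cover. Since $\dim\X\le q$, there is a continuous partition of unity $(t_\ell)$ such that $t_\ell$ vanishes outside $U_\ell$ and at most $q+1$ of the $t_\ell$ are nonzero at any point. Define
\[
\lambda'_\sigma(z,x)=t_{\rk(\sigma)}(z)\,\mathbf 1\{\lambda_\sigma(x)>0\}.
\]
If $t_\ell(z)>0$, then $\lambda(x)$ charges exactly one pattern of rank $\ell$, and that pattern is the same at all nearby points. If $t_\ell(z)=0$, then the coordinates of rank $\ell$ are continuous at $(z,x)$ because they lie between $0$ and $t_\ell$. So $\lambda'$ is a continuous equivariant map into the $q$-skeleton of $\K$. Put $M=\Psi(\lambda'(z,x))$. By Lemmas~\ref{lem:lambda} and~\ref{lem:color},
\begin{equation}\label{eq:close}
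M_{ji}>0\text{ and }M_{ji'}>0\quad\Longrightarrow\quad\|x_i-x_{i'}\|\le\eps.
\end{equation}

\emph{Step 2: the masses of the points.} For $u\in Q$ let $\kappa_i(u)=(\eps+\min_l\|u-x_l\|-\|u-x_i\|)_+$, and note that $\sum_l\kappa_l\ge\eps$. Put $m_i=\int(\kappa_i/\sum_l\kappa_l)\,dF(z)$. These numbers are continuous and equivariant on $E$. Sending $u$ to $x_i$ with probability proportional to $\kappa_i(u)$ shows, by Lemma~\ref{lem:support}, that $W(F(z),\sum_im_i\delta_{x_i})\le2\eps$.

\emph{Step 3: the slots.} Define
\[
w_j=\sum_iM_{ji}m_i,\qquad y_j=\frac{\sum_iM_{ji}m_ix_i}{\max\{w_j,\eps/N\}}.
\]
These functions are continuous and invariant, with $w\in\Delta_N$ and $y_j\in Q$. Move mass $M_{ji}m_i$ from $x_i$ to $y_j$. If $w_j\ge\eps/N$, then $y_j$ is a convex combination of the points served by slot $j$, so by \eqref{eq:close} this mass travels at most $\eps$. The other slots receive total mass at most $\eps$, and $Q$ has diameter $1$. Altogether $W(\widehat\mu(z),F(z))\le4\eps$, and $\eps$ was arbitrary.
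\end{proof}

We turn to the lower bound. Let $\Conf$ be the set of $n$-tuples of distinct points of $\R^d$, and let $C_\delta\subseteq Q^n$ be the set of configurations with $\|x_i-x_{i'}\|\ge\delta$ for all $i\ne i'$. The first observation is that an accurate predictor reveals a responsibility matrix.

\begin{lem}\label{lem:reveal}
Let $x\in C_\delta$, and suppose that $W(\sum_jw_j\delta_{y_j},\mu_x)<\delta/(2n)$. Then normalizing the columns of
\[
\big(w_j\,(\delta/2-\|y_j-x_i\|)_+\big)_{j,i}
\]
gives a point of $D(N,n)$. This point is continuous in $(x,w,y)$ and equivariant in $x$.
\end{lem}

\begin{proof}
The function $u\mapsto(\delta/2-\|u-x_i\|)_+$ is $1$-Lipschitz and has integral $\delta/(2n)$ against $\mu_x$. Its integral against $\sum_jw_j\delta_{y_j}$, which is the $i$-th column sum, is therefore positive. The columns have disjoint supports because the open balls of radius $\delta/2$ around the $x_i$ are disjoint.
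\end{proof}

Next we need families of configurations that cannot be mapped to a small deleted product. The two families below are known; the second underlies the bound of \cite{Rot08}.

\begin{lem}\label{lem:hard}
There are a subgroup $G\le\Sn$, a free $G$-complex $Y$ of dimension $h$, a number $\delta_0>0$ and an equivariant map $\phi:Y\to C_{3\delta_0}\cap[\delta_0,1-\delta_0]^{dn}$ with the following properties.
\begin{enumerate}
\item The map $\phi$ is affine on each simplex, and the vertices of each simplex lie in different orbits.
\item For $0\le k\le h$, the $k$-skeleton $Y^{(k)}$ has no equivariant map to a free $G$-complex of dimension less than $k$.
\end{enumerate}
\end{lem}

\begin{proof}
We first find $G$, $Y$, an equivariant map $Y\to\Conf$, and an $h$-dimensional representation $V$ of $G$ such that every continuous equivariant map $Y\to V$ has a zero.

Suppose that $n$ is a prime power. Take $G=\Sn$ and $V=\{v\in(\R^{d-1})^n:\sum_iv_i=0\}$. It is shown in \cite{BZ14} that, for every $n$, the space $\Conf$ equivariantly deformation retracts onto a finite free complex of dimension $(d-1)(n-1)$. We let $Y$ be this complex. For prime powers, every continuous equivariant map $\Conf\to V$ has a zero \cite{BZ14,KHA14}, so the same holds for $Y$.

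Otherwise, take $\alpha(n)$ complete binary trees of distinct depths whose leaves together are $[n]$. Let $G$ be the product of their automorphism groups, which has order $2^{n-\alpha(n)}$. Let $Y$ be the set of assignments of a Euclidean unit vector $u_e\in\R^d$ to each non-root node $e$, such that siblings get opposite vectors. This is a product of $n-\alpha(n)$ spheres. The action of $G$ is free, because a nontrivial element exchanges some pair of siblings. We triangulate $Y$ by lifting a triangulation of the manifold $Y/G$. Place leaf $i$ at $\sum_e4^{-\mathrm{depth}(e)}u_e$, where $e$ runs along the path from the root to $i$, and translate different trees far apart. This defines an equivariant map to $\Conf$.

Let $V$ be the space of assignments of vectors of $\R^{d-1}$ to the non-root nodes, again with opposite siblings. Dropping the last coordinate is an equivariant map $Y\to V$. Its zeros are transversal, and there are $2^{n-\alpha(n)}$ of them, so they form one orbit. The vector bundle $(Y\times V)/G$ over the closed manifold $Y/G$ thus has a section with exactly one transversal zero. Its mod $2$ Euler number is nonzero, so every section vanishes somewhere, as required.

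In both cases, rescale the image of $Y$ into $(0,1)^{dn}$. Pass to a fine iterated barycentric subdivision and replace the map by its affine interpolation $\phi$. By compactness this gives $\delta_0$ and the first item.

For the second item, suppose that $Y^{(k)}$ maps equivariantly to a free complex $Z$ with $\dim Z<k$. The barycentric subdivision of $Y$ lies in the join $Y^{(k)}*Y'$, where $Y'$ is spanned by the barycenters of the simplices of dimension greater than $k$. We have $\dim Y'\le h-k-1$. So $Y$ maps equivariantly to the free complex $Z*Y'$, of dimension at most $h-1$. By \eqref{eq:ext} this complex maps equivariantly to $V\setminus\{0\}$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $k=\min\{q,h\}$. Take $\X=Y^{(k)}/G$, which has dimension $k$, and $F([t])=\mu_{\phi(t)}$. Suppose that a predictor with $N$ slots has error less than $\delta_0/(2n)$ everywhere. Lemma~\ref{lem:reveal} turns it into an equivariant map $Y^{(k)}\to D(N,n)$. Hence $N\ge n$, and Lemma~\ref{lem:hard} gives $N-n\ge k$.
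\end{proof}

The same proof applies to a predictor with any number of slots, of which at most $N$ have positive weight on each input. Indeed, the matrices with at most $N$ nonzero rows form a subcomplex of the deleted product of dimension at most $N-n$. So continuous sparse gating from a larger pool does not lower the number of active slots.

\section{The average-case scenario}\label{sec:average}

In this section the input is a set of separated objects, and the target is that set itself. A predictor is then an $\Sn$-invariant map on $C_\delta$. Lipschitz constants refer to sup norms, and implicit constants depend only on $n$, $d$ and $\delta$. We start with a converse to Lemma~\ref{lem:reveal}.

\begin{lem}\label{lem:readout}
Let $A\subseteq Q^n$ be compact and invariant, and let $M:A\to D(N,n)$ be continuous and equivariant. Then there is a Lipschitz map $\Phi:A\times Q^n\to\Delta_N\times Q^N$, invariant under simultaneous relabeling of its arguments, such that the output of $\Phi(a,x)$ is exactly $\mu_x$.
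\end{lem}

\begin{proof}
Approximate $M$ entrywise within $1/(8N)$ by a polynomial map $P$, and average over $\Sn$ to make $P$ equivariant. Define
\[
u_{ji}=\min\{1,(8NP_{ji}(a)-1)_+\},\qquad v_{ji}=\Big(P_{ji}(a)-\frac1{4N}\Big)_+.
\]
If $u_{ji}>0$ then $M_{ji}(a)>0$, so for each $j$ this happens for at most one $i$. If $v_{ji}>0$ then $u_{ji}=1$. Moreover $\sum_jv_{ji}\ge5/8$ for each $i$. Therefore
\[
w_j=\frac1n\sum_i\frac{v_{ji}}{\sum_lv_{li}},\qquad y_j=\sum_iu_{ji}x_i
\]
have the required properties.
\end{proof}

Let $\mathcal R(N,L)$ be the infimum of $\mathbb E\,W(\widehat\mu(x),\mu_x)$ over $L$-Lipschitz predictors with $N$ slots, where $x$ is uniform on $C_\delta$. Each spare slot is worth exactly one power of $L$.

\begin{thm}\label{thm:average}
Let $0<\delta\le\delta_0$. For $0\le s<h$ we have
\[
\mathcal R(n+s,L)=\Theta\big(L^{-(s+1)}\big)\qquad\text{as }L\to\infty.
\]
Furthermore $\mathcal R(d(n-1)+1,L)=0$ for all sufficiently large $L$.
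\end{thm}

\begin{proof}
For the last claim, take $q=\infty$ and $\eps<\delta$ in Section~\ref{sec:complex}. On $C_\delta$, every pattern charged by $\lambda$ has singleton leaves, so $\Psi\circ\lambda$ maps $C_\delta$ into $D(N,n)$. Lemma~\ref{lem:readout} then gives the exact Lipschitz predictor $\Phi(x,x)$. From now on let $N=n+s$ with $s<h$.

\emph{Upper bound.} The set $C_\delta$ is a union of faces of an invariant hyperplane arrangement, so it has an invariant linear triangulation. The action on it is free. Let $A$ be its $s$-skeleton. By \eqref{eq:ext}, $A$ maps equivariantly to $D(N,n)$, and we let $\Phi$ be given by Lemma~\ref{lem:readout}.

Write $x=\sum_vb_v(x)\,v$ in the barycentric subdivision of the triangulation, and put
\[
t(x)=\sum_{v\in A}b_v(x),\qquad \rho(x)=\frac1{t(x)}\sum_{v\in A}b_v(x)\,v.
\]
On $\{t>0\}$, the map $\rho$ is a continuous equivariant map to $A$, with derivative $O(1/t)$ on each simplex. For $0<\tau<1$, let $\chi=\min\{1,t/\tau\}$. Fix a point $\omega\in\Delta_N\times Q^N$ and use the predictor
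\[
\chi(x)\,\Phi(\rho(x),x)+(1-\chi(x))\,\omega,
\]
which we read as $\omega$ where $t=0$. It is continuous and invariant. Since $\chi\le t/\tau$, it is $O(1/\tau)$-Lipschitz on each simplex. On each component of a compact polyhedron, the path metric is equivalent to the ambient metric. Distinct components are at positive distance and the predictor is bounded, so it is $O(1/\tau)$-Lipschitz on $C_\delta$.

The predictor is exact where $t\ge\tau$. On each full-dimensional simplex, $t$ is a sum of $s+1$ barycentric coordinates, so $\{t<\tau\}$ has volume $O(\tau^{s+1})$. We conclude by taking $\tau$ to be a large constant times $1/L$.

\emph{Lower bound.} Fix an $L$-Lipschitz predictor with $L\ge1$. Its error $e(x)=W(\widehat\mu(x),\mu_x)$ is $(N+2)L$-Lipschitz. Let $B=\{x\in C_\delta:e(x)\ge\delta/(4n)\}$ and $k=s+1\le h$. It suffices to show that $\mathrm{vol}(B)=\Omega(L^{-k})$.

We perturb the map $\phi$ of Lemma~\ref{lem:hard} at random. For one vertex in each orbit of $Y^{(k)}$, draw an independent uniform vector from $[-\delta_0,\delta_0]^{dn}$. Extend these values equivariantly, and then affinely on simplices, to a map $\xi$. Then $\phi+\xi$ is an equivariant map $Y^{(k)}\to C_\delta$. Each $t\in Y^{(k)}$ has a barycentric coordinate at least $1/(k+1)$, and the vertices of its simplex are perturbed independently. Hence the density of $(\phi+\xi)(t)$ is at most $C=((k+1)/(2\delta_0))^{dn}$.

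Since $\dim D(N,n)=s<k$, Lemmas~\ref{lem:reveal} and~\ref{lem:hard} show that for every $\xi$ there is a point $t_\xi$ whose image has error at least $\delta/(2n)$. Take a simplex containing $t_\xi$ and shrink it towards $t_\xi$ by the factor $\beta=\delta/(4n(N+2)L)$. The map $\phi+\xi$ is affine on this simplex with values in $Q^n$, so it sends the shrunken copy to within $\beta$ of the image of $t_\xi$, and thus into $B$. Let $\nu$ be the sum of the uniform probability measures on all simplices of $Y^{(k)}$. By Fubini's theorem,
\[
\beta^k\ \le\ \mathbb E_\xi\,\nu\{t:(\phi+\xi)(t)\in B\}\ \le\ C\,\nu(Y^{(k)})\,\mathrm{vol}(B).\qedhere
\]
\end{proof}

For separated objects, the threshold can be identified for every $n$. Let $g(n,d)$ be the Schwarz genus of $\Conf$, so that $g(n,d)-1$ is the least dimension of a free $\Sn$-complex that receives an equivariant map from $\Conf$ \cite{Sch66}. The recent preprint \cite{Gen26} shows that the Vassiliev--Karasev lower bound for this genus is sharp. Our proofs do not use that result.

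\begin{prop}
An exact continuous predictor with $N$ slots exists on $C_\delta$ for every $\delta>0$ if and only if $N\ge n+g(n,d)-1$.
\end{prop}

\begin{proof}
If the inequality holds, then \eqref{eq:ext} gives an equivariant map $\Conf\to D(N,n)$, and we apply Lemma~\ref{lem:readout} with $A=C_\delta$. Conversely, the retraction of \cite{BZ14} followed by a rescaling maps $\Conf$ equivariantly into some $C_\delta$. Lemma~\ref{lem:reveal} then gives an equivariant map $\Conf\to D(N,n)$, so $g(n,d)-1\le N-n$.
\end{proof}

\section{The polynomial-time scenario}\label{sec:efficient}

The extension argument of Lemma~\ref{lem:color} gives no useful bound on the running time or on the Lipschitz constant. We now obtain both with slightly more slots. We use the random schedules of Koml\'os and Greenberg \cite{KG85} for a multiple-access channel, in which a station is served when it is the only active one in the current set. The point is that this discrete process has a version for real weights that does not expand distances.

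\begin{thm}\label{thm:efficient}
Let $0<\eps\le1/2$. There is a predictor on $\X=\Pn$ with
\[
N=O\big(nd\log(nd)\log(d/\eps)\big)
\]
slots such that $W(\widehat\mu(\mu),\mu)\le2\eps$ for all $\mu\in\Pn$. Each $w_j$ is $(8/\eps)$-Lipschitz and each $y_j$ is $(16N/\eps^2)$-Lipschitz with respect to $W$. The predictor can be sampled, with success probability at least $1-e^{-nd}$, and evaluated using $\mathrm{poly}(n,d,\log(1/\eps))$ arithmetic operations.
\end{thm}

Composing this predictor with a Lipschitz target $F$ gives a Lipschitz vector-valued function of the input. It can be fitted by ordinary regression, with no matching step in the loss.

\begin{proof}
\emph{Step 1: rounding to a grid.} Let $k=\lceil1/\eps\rceil$ and $\Gamma=\{0,1/k,\dots,1\}^d$. Divide each grid cube into $d!$ simplices according to the order of the fractional coordinates. The piecewise affine hat function $\psi_v$ of a vertex $v\in\Gamma$ is $2k$-Lipschitz. Put $c^0_v=\int\psi_v\,d\mu$. The map $\mu\mapsto c^0$ is $(4/\eps)$-Lipschitz into the sup norm, and $W(\mu,\sum_vc^0_v\delta_v)\le\eps$. The support of $c^0$ is contained in the vertices of $n$ simplices. So it has size at most $m=n(d+1)$, and it takes at most $J=(k^d\,d!\,2^{d+1})^n$ values as $\mu$ varies.

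\emph{Step 2: filling the slots.} Fix sets $R_1,\dots,R_N\subseteq\Gamma$. For $j=1,\dots,N$ define
\[
w_{jv}=\mathbf 1\{v\in R_j\}\Big(c^{j-1}_v-\max_{u\in R_j\setminus\{v\}}c^{j-1}_u\Big)_+,\qquad c^j_v=c^{j-1}_v-w_{jv},
\]
where an empty maximum is $0$. For each $j$, at most one $w_{jv}$ is nonzero. We set
\[
w_j=\max_vw_{jv},\qquad y_j=\sum_v\min\{1,Nw_{jv}/\eps\}\,v.
\]
For $v\in R_j$ the update reads $c^j_v=\min\{c^{j-1}_v,\max_{u\in R_j\setminus\{v\}}c^{j-1}_u\}$, and the other coordinates do not change. So each update is $1$-Lipschitz in the sup norm. It follows that every $w_{jv}$, and hence every $w_j$, is $(8/\eps)$-Lipschitz in $\mu$. For two inputs, at most two terms in the sum defining $y_j$ differ, which gives the constant $16N/\eps^2$.

Suppose that $c^N=0$. Then $\sum_jw_{jv}=c^0_v$ for every $v$, and in particular $w\in\Delta_N$. A slot of weight at least $\eps/N$ sits exactly at the vertex from which it took its mass. The other slots have total weight at most $\eps$. The error is therefore at most $2\eps$.

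\emph{Step 3: choosing the schedule.} It remains to ensure that $c^N=0$ for all $\mu$. The support of $c^j$ never grows, and it loses an element whenever it meets the next set in exactly one point. We draw the $R_j$ independently, by hashing as in \cite{VV86}. Let $b=\lceil\log_2m\rceil+1$, and encode the elements of $\Gamma$ as binary strings. To draw $R_j$, pick $\ell$ uniformly from $[b]$ and take the zero set of a uniformly random affine map from these strings to $\mathbb F_2^{\ell}$. Given $\ell$, the vertices belong to $R_j$ pairwise independently, each with probability $2^{-\ell}$.

For a set $S$ with $1\le|S|\le m$, some $\ell\in[b]$ satisfies $\gamma=2^{-\ell}|S|\in[1/4,1/2]$. Given that value of $\ell$, we have $|S\cap R_j|=1$ with probability at least $\gamma(1-\gamma)\ge3/16$. So, while the support is nonempty, each step shrinks it with conditional probability at least $p=3/(16b)$. If $Np\ge2m$, then by the Chernoff bound a given initial support survives all $N$ steps with probability at most $e^{-Np/8}$. The evolution of the support depends only on the initial support. A union bound therefore shows that
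\[
N=\big\lceil p^{-1}\max\{2m,\ 8(\log J+nd)\}\big\rceil
\]
works with probability at least $1-e^{-nd}$. This is of the stated order. To evaluate the predictor, we store only the at most $m$ nonzero coordinates of $c^j$ and apply $N$ hash functions to each of them.
\end{proof}

\end{document}
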